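\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbf R}
\newcommand{\E}{\mathbf E}
\newcommand{\M}{\mathcal M}
\newcommand{\sign}{\mathrm{sign}}
\newcommand{\done}{\hfill$\Box$\medskip}

\begin{document}

\begin{center}
{\LARGE Sharp dependence of Gaussian kernel classification rates on the regularization parameter}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{center}{\bf Abstract}\end{center}

This paper determines how the worst-case excess misclassification error of the support vector machine (SVM) with Gaussian kernel depends on the width $\sigma$ and the regularization parameter $\lambda$. The loss is any convex loss that is twice smooth near the origin, the regression function is $r$-smooth, and the marginal distribution on $[0,1]^d$ is arbitrary. Our first result bounds the error from $m$ samples, up to logarithms, by
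$$
\sigma^r+\lambda\sigma^{-d}+(\lambda\sigma^{3-d})^{1/2}+(m\sigma^d)^{-1/2}.
$$
The two middle terms replace the term $(\lambda\sigma^{-d})^{1/2}$ of earlier bounds. Our second result shows that all four terms are necessary when $d\ge2$ and $\lambda$ is below a constant. Consequently, the usual choice $\lambda=m^{-1}$ can be multiplied by $m^{\min\{r,3\}/(2r+d)}$ without losing the optimal exponent $r/(2r+d)$, and this factor is sharp in the regime $\lambda\to0$.

\section{Introduction}

A support vector machine (SVM) minimizes the empirical risk of a convex loss plus $\lambda$ times a squared kernel norm, and classifies by the sign of the minimizer. Its error analysis usually has two steps. An oracle inequality bounds the excess convex risk, and a comparison inequality converts this into a bound on the excess misclassification error (Zhang, 2004; Bartlett et al., 2006; Steinwart and Christmann, 2008).

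For the Gaussian kernel of width $\sigma$, this method has produced a series of learning rates (Steinwart and Scovel, 2007; Xiang and Zhou, 2009; Eberts and Steinwart, 2013; Hamm and Steinwart, 2021). Our starting point is Theorem 1 of Lin, Zeng and Chang (2017). For twice smooth losses and $r$-smooth regression functions, it gives the almost optimal rate $m^{-r/(2r+d)+\nu}$, for any $\nu>0$, at the parameters
$$
\sigma=m^{-1/(2r+d)},\qquad\lambda=m^{-1}.
$$
A larger $\lambda$ would make the optimization problem better conditioned and its solution more stable. It would also shrink the solution and spoil the convex risk. But shrinkage need not change a sign, so the two-step method does not reveal how large $\lambda$ may be.

The first purpose of this paper is to show that $\lambda$ may be polynomially larger than $m^{-1}$. We prove that the SVM almost minimizes every slowly varying reweighting of its objective. A weight concentrated near the decision boundary then gives a smaller bound than the two-step method.

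The second purpose is to show that this improvement is the best possible. We construct a distribution for each term of the bound. This gives the exact worst-case exponent for all $\sigma=m^{-\alpha}$ and $\lambda=m^{-\beta}$ with $\alpha>0$ and $\beta\ne0$, in every dimension $d\ge2$. Two features of the answer are unexpected. The permissible enlargement of $\lambda$ is $\sigma^{-\min\{r,3\}}$, so it saturates at smoothness three. Also, the error is far from monotone in $\lambda$: for $r\le1$ it is almost optimal for small $\lambda$, of constant order for intermediate $\lambda$, and almost optimal again for large $\lambda$.

Section 2 describes the losses and the algorithm. Section 3 states the results, and Section 4 relates them to earlier work. Section 5 proves a weighted oracle inequality. Section 6 deduces the upper bounds and constructs the examples.

\section{Classification with Gaussian Kernel and Locally Twice Smooth Loss}

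Let $X=[0,1]^d$ and let $D=\{(x_i,y_i)\}_{i=1}^m$ be an i.i.d.\ sample from a distribution $\rho$ on $X\times\{-1,1\}$. Write $\rho_X$ for the marginal, $\eta(x)=\mathbf P[y=1|x]$, and $f_c=\sign(2\eta-1)$, where $\sign(0)=1$. The misclassification error $\mathcal R$ satisfies
\begin{equation}\label{excess}
\mathcal R(\sign(f))-\mathcal R(f_c)=\int_{\{\sign(f)\ne f_c\}}|2\eta-1|\,d\rho_X .
\end{equation}

\begin{definition}
A convex function $\phi:\R\to[0,\infty)$ is a locally twice smooth loss if, for some $u_0,\mu_1,\mu_2>0$, it is differentiable at every point of $[-u_0,u_0]$, satisfies $\gamma:=-\phi'(0)>0$, and
$$
\mu_1(u-v)\le\phi'(u)-\phi'(v)\le\mu_2(u-v),\qquad -u_0\le v\le u\le u_0 .
$$
\end{definition}

We fix such a loss throughout, and decrease $u_0$ so that $\phi'(u_0)<0$. The definition covers the twice smooth classifying losses of Lin et al.\ (2017) and all losses in Table 1. It does not cover the hinge loss.

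Put $Q_\eta(u)=\eta\phi(u)+(1-\eta)\phi(-u)$. A regression function $f_\rho^\phi$ is a function whose value minimizes $Q_{\eta(x)}$ at $\rho_X$-almost every $x$.

\begin{table}[h]
\centering
\caption{Examples of locally twice smooth losses}
\medskip
\begin{tabular}{lll}
\hline
Loss & $\phi(u)$ & $f_\rho^\phi$\\ \hline
Quadratic & $(1-u)^2$ & $2\eta-1$\\
Truncated quadratic & $(1-u)_+^2$ & $2\eta-1$\\
$p$-norm hinge, $p>1$ & $(1-u)_+^p$ & $\tanh\big(\frac1{2(p-1)}\log\frac{\eta}{1-\eta}\big)$\\
Logistic & $\log(1+e^{-u})$ & $\log\frac\eta{1-\eta}$\\
Exponential & $e^{-u}$ & $\frac12\log\frac\eta{1-\eta}$\\ \hline
\end{tabular}
\end{table}

For $|u|\le u_0$ we have
$$
Q_\eta'(u)=\tfrac12|\phi'(u)+\phi'(-u)|\,\big(\psi(u)-(2\eta-1)\big),\qquad
\psi(u):=\frac{\phi'(-u)-\phi'(u)}{\phi'(-u)+\phi'(u)} .
$$
The function $\psi$ is odd and continuous, $|\psi|<1$, and $\psi(u)/u$ lies between two positive constants. If $2\eta-1=\psi(v)$ with $|v|\le u_0$, then $v$ minimizes $Q_\eta$ and
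\begin{equation}\label{slope}
\mu_1\le\frac{Q_\eta'(u)}{u-v}\le\mu_2,\qquad |u|\le u_0,\ u\ne v .
\end{equation}

Let $G_\sigma(x,x')=\exp(-|x-x'|^2/\sigma^2)$, and let $(\mathcal H_\sigma,\|\cdot\|_\sigma)$ be its reproducing kernel Hilbert space on $\R^d$. Note that $\|f\|_\infty\le\|f\|_\sigma$. We study
\begin{equation}\label{svm}
f_{D,\sigma,\lambda}=\arg\min_{f\in\mathcal H_\sigma}\Big\{\frac1m\sum_{i=1}^m\phi(y_if(x_i))+\lambda\|f\|_\sigma^2\Big\}.
\end{equation}
By the representer theorem, using the space on $X$ gives the same classifier.

\section{Main Results}

Write $r=k+v$ with an integer $k\ge0$ and $0<v\le1$. For $F:\R^d\to\R$, let $\|F\|_{C^r}$ be the largest of the sup norms of its partial derivatives of order at most $k$ and the $v$-H\"older seminorms of those of order $k$.

\begin{assumption}\label{smooth}
Some regression function $f_\rho^\phi$ is the restriction to $X$ of a function $F$ with $\|F\|_{C^r}\le c_0$.
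\end{assumption}

Up to the value of $c_0$, this is the assumption of Lin et al.\ (2017), since a bounded $r$-smooth function on a cube has such an extension (Stein, 1970, Chapter VI). Nothing is assumed about $\rho_X$. The letters $c,C$ denote positive constants that depend only on $d,r,c_0,\phi$ and may change between occurrences. The constants $m_0,\lambda_0,\lambda_1$ have the same dependence. We put
$$
L=\log\frac{em}{\min\{\lambda,1\}} .
$$

\begin{theorem}\label{upper}
Let Assumption \ref{smooth} hold, and let $\sigma>0$, $0<\lambda\le1$ and $0<\delta<1$. With confidence at least $1-\delta$,
\begin{multline*}
\mathcal R(\sign(f_{D,\sigma,\lambda}))-\mathcal R(f_c)\\
\le C\bigg[L^{r/2}\sigma^r+\lambda\sigma^{-d}+L^{3/4}(\lambda\sigma^{3-d})^{1/2}+\Big(\frac{L^{d+1}\sigma^{-d}+\log\frac2\delta}m\Big)^{1/2}\bigg].
\end{multline*}
\end{theorem}

To state the converse, define
\begin{align*}
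\M(\sigma,\lambda)&=\sup_\rho\E\big[\mathcal R(\sign(f_{D,\sigma,\lambda}))-\mathcal R(f_c)\big],\\
\Phi(\sigma,\lambda)&=\min\big\{1,\ \sigma^r+\lambda\sigma^{-d}+(\lambda\sigma^{3-d})^{1/2}+(m\sigma^d)^{-1/2}\big\},
\end{align*}
where the supremum is over all $\rho$ satisfying Assumption \ref{smooth}.

\begin{theorem}\label{sharp}
There are $m_0$ and $\lambda_0\in(0,1]$ such that, if $d\ge2$, $m\ge m_0$, $\sigma>0$ and $0<\lambda\le\lambda_0$, then
$$
cL^{-r-1}\Phi(\sigma,\lambda)\le\M(\sigma,\lambda)\le CL^{\max\{r,d+1\}/2}\,\Phi(\sigma,\lambda).
$$
For $d=1$ the upper bound holds, and the lower bound holds with the term $\lambda\sigma^{-d}$ deleted.
\end{theorem}

The restriction on $\lambda$ is necessary, because a different formula holds for large $\lambda$. Let
$$
\Phi_\infty(\sigma)=\min\{1,\ \sigma^{\min\{r,1\}}+(m\sigma^d)^{-1/2}\}.
$$

\begin{theorem}\label{large}
Let $d\ge1$, $m\ge m_0$ and $\sigma>0$. For $\lambda\ge\lambda_0$ we have $\M(\sigma,\lambda)\ge cL^{-r-1}\Phi_\infty(\sigma)$. There is $\lambda_1\ge1$ such that $\M(\sigma,\lambda)\le CL^{1/2}\Phi_\infty(\sigma)$ for $\lambda\ge\lambda_1$.
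\end{theorem}

For parameters that are powers of $m$, these theorems give exact exponents.

\begin{corollary}\label{map}
Let $d\ge2$, $\sigma=m^{-\alpha}$ and $\lambda=m^{-\beta}$, with $\alpha>0$ and $\beta\ne0$. Then $\M(\sigma,\lambda)=m^{-\max\{\theta,0\}+o(1)}$, where
$$
\theta=\begin{cases}
\min\big\{r\alpha,\ \beta-d\alpha,\ \frac{\beta+(3-d)\alpha}2,\ \frac{1-d\alpha}2\big\},&\beta>0,\\[3pt]
\min\big\{r\alpha,\ \alpha,\ \frac{1-d\alpha}2\big\},&\beta<0.
\end{cases}
$$
\end{corollary}

The next corollary says how far the parameter choice of Lin et al.\ (2017) can be relaxed.

\begin{corollary}\label{threshold}
Let $d\ge2$, or let $d=1$ and $r\ge3$. For $\alpha,\beta>0$, we have $\M(m^{-\alpha},m^{-\beta})\le m^{-r/(2r+d)+o(1)}$ if and only if
$$
\alpha=\frac1{2r+d}\qquad\text{and}\qquad\beta\ge1-\frac{\min\{r,3\}}{2r+d}.
$$
If $r>1$, no pair with $\beta\le0$ attains this rate. If $r\le1$, every $\beta<0$ attains it with $\alpha=1/(2r+d)$.
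\end{corollary}

For example, take $r=1$, $d=2$ and $\sigma=m^{-1/4}$. Up to logarithms, the rate $m^{-1/4}$ holds for $m^{-1}\le\lambda\le m^{-3/4}$ and again for $\lambda\ge\lambda_1$. For $m^{-1/2}\le\lambda\le\lambda_0$, the worst-case error stays above a positive constant (Proposition \ref{bulk}).

\section{Related Work and Discussion}

The closest upper bounds come from oracle inequalities for the excess $\phi$-risk. Eberts and Steinwart (2013) treat the quadratic loss, and Lin et al.\ (2017) treat twice smooth classifying losses. Up to a factor $m^\nu$, both bound this risk by
$$
\sigma^{2r}+\lambda\sigma^{-d}+(m\sigma^d)^{-1}.
$$
For the quadratic loss, Hamm and Steinwart (2021) replace $m^\nu$ by a power of $\log m$ and allow supports of lower dimension. For full-dimensional supports their optimal rate also requires $\lambda\le m^{-1}$. The comparison inequality takes the square root of these bounds. Xiang and Zhou (2009) and Xiang (2011) obtain slower rates for general classifying losses and for the logistic loss. Table 2 compares the dependence on $\lambda$.

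\begin{table}[h]
\centering
\caption{Effect of $\lambda$ on the misclassification bound}
\medskip
\small
\begin{tabular}{lcc}
\hline
 & Term containing $\lambda$ & Optimal exponent up to\\ \hline
Eberts and Steinwart (2013) & $(\lambda\sigma^{-d})^{1/2}$ & $\lambda=m^{-1}$\\
Lin et al.\ (2017) & $(\lambda\sigma^{-d})^{1/2}$ & $\lambda=m^{-1}$\\
Hamm and Steinwart (2021) & $(\lambda\sigma^{-d})^{1/2}$ & $\lambda=m^{-1}$\\
This paper (sharp for $d\ge2$) & $\lambda\sigma^{-d}+\sigma^{3/2}(\lambda\sigma^{-d})^{1/2}$ & $\lambda=m^{-1+\frac{\min\{r,3\}}{2r+d}}$\\ \hline
\end{tabular}
\end{table}

A better uniform bound on the $\phi$-risk could not give this improvement. In the example of Proposition \ref{bulk}, the errors occur where $|f_\rho^\phi|\ge c$. The expected excess $\phi$-risk is therefore at least $c\min\{1,\lambda\sigma^{-d}\}$, with or without clipping. So $\lambda=m^{-1+o(1)}$ is the true limit for the convex risk.

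Regarding lower bounds, Yang (1999) shows that $m^{-r/(2r+d)}$ is the minimax rate for $r$-smooth $\eta$. That result does not distinguish between parameter choices. Smale and Zhou (2003) show that a Gaussian kernel of fixed width approximates functions of finite smoothness only logarithmically fast, and Proposition \ref{bias} is a version of this fact for signs. Keerthi and Lin (2003) describe the limiting forms of the hinge-loss SVM at the edges of the parameter plane for a fixed sample. We know of no earlier matching bounds for the misclassification error as a function of both parameters.

It is an old observation that classification tolerates more bias than regression (Devroye et al., 1996; Friedman, 1997). Audibert and Tsybakov (2007) and Cabannes and Vigogna (2023) go beyond the comparison inequality under low-noise conditions and lower bounds on local mass. We use neither. For large $\lambda$, algorithm \eqref{svm} is a perturbation of the classical kernel rule (Devroye et al., 1996, Chapter 10), and Theorem \ref{large} gives the rate expected of that rule.

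Our upper bound tests the optimality equation against a weight times the error. This device is borrowed from elliptic equations and finite elements (Nitsche and Schatz, 1974; Agmon, 1982). It also explains the number three. About $\sigma^{1-d}$ cells of side $\sigma$ meet a regular decision boundary. On each of them the regression function has size $\sigma$, and fitting it costs a penalty $\lambda\sigma^2$. The total is $\lambda\sigma^{3-d}$. The term $\lambda\sigma^{-d}$ arises because the fit to a positive constant can take negative values. This rests on negative kernel coefficients, which are familiar from kernel quadrature (Karvonen et al., 2019).

Several questions are not settled here. Our logarithmic factors do not match, and we give no upper bound for $1<\lambda<\lambda_1$ and no matching pair of bounds for $\lambda_0<\lambda\le1$. We do not know whether the term $\lambda\sigma^{-d}$ is needed for $d=1$. Finally, our examples have finite support and depend on $(m,\sigma,\lambda)$, so particular marginals may allow better rates.

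\section{A Weighted Oracle Inequality for SVM with Convex Loss}

In this section $0<\sigma,\lambda\le1$ and Assumption \ref{smooth} holds. After multiplying $F$ by a smooth cutoff equal to one on $X$, we may assume that $F$ is supported in $[-1,2]^d$ and $\|F\|_{C^r}\le C$. Put $A=2r+d+8$ and $\hat f(\xi)=\int f(x)e^{-i\xi\cdot x}dx$.

\begin{definition}
An integrable function $W:\R^d\to(0,1]$ is an $\ell$-weight if $\hat W$ vanishes outside $\{|\xi|\le1/\ell\}$ and
\begin{equation}\label{moderate}
W(x+z)\le(1+|z|/\ell)^AW(x),\qquad x,z\in\R^d .
\end{equation}
We write $\|v\|_W^2=\int_{\R^d}Wv^2\,dx$.
\end{definition}

\begin{theorem}\label{oracle}
There is $C_1\ge1$, depending only on $d$ and $r$, with the following property. Let $W$ be an $\ell$-weight with $\ell\ge C_1\sigma\sqrt L$, and put
$$
\omega=\sup\{W(x):x\in X,\ |F(x)|>u_0/2\},\qquad
\epsilon_m=\frac{L^{d+1}\sigma^{-d}+\log\frac2\delta}m,
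$$
where $\sup\emptyset=0$. With confidence at least $1-\delta$,
$$
\int_{\{Ff_{D,\sigma,\lambda}\le0\}}WF^2\,d\rho_X\le C\big(\sigma^{2r}+\lambda\sigma^{-d}\|F\|_W^2+\omega^2+\epsilon_m\big).
$$
\end{theorem}

The algorithm does not use $W$, so the weight may depend on $\rho$. The proof needs three lemmas and a deterministic proposition. The first lemma holds for all $\sigma,\lambda>0$.

\begin{lemma}\label{kkt}
The function $f=f_{D,\sigma,\lambda}$ satisfies
\begin{equation}\label{repr}
2\lambda f=\frac1m\sum_{i=1}^ma_iG_\sigma(x_i,\cdot),\qquad a_i\in-y_i\,\partial\phi(y_if(x_i)),\qquad\frac1m\sum_{i=1}^m|a_i|\le C .
\end{equation}
In particular, $\|f\|_\sigma\le C/\lambda$.
\end{lemma}

{\bf Proof.} The representation is the optimality condition for \eqref{svm}. For every real $v$,
\begin{equation}\label{subgrad}
\phi(y_iv)\ge\phi(y_if(x_i))-a_i(v-f(x_i)).
\end{equation}
Taking $v=-\sign(a_i)$ gives $|a_i|+a_if(x_i)\le\max\{\phi(1),\phi(-1)\}$. Average over $i$ and use $\frac1m\sum_i a_if(x_i)=2\lambda\|f\|_\sigma^2\ge0$. \done

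Define $U$ by $\widehat{Uf}(\xi)=e^{\sigma^2|\xi|^2/8}\hat f(\xi)$. The space $\mathcal H_\sigma$ consists of the continuous $f\in L^2(\R^d)$ with $Uf\in L^2(\R^d)$, and
\begin{equation}\label{inner}
\langle f,g\rangle_\sigma=(\sqrt\pi\sigma)^{-d}\int Uf\,Ug\,dx
\end{equation}
(Wendland, 2005, Theorem 10.12). Fix a smooth even real function $\chi$ that equals one on $\{|\xi|\le1\}$ and vanishes outside $\{|\xi|\le2\}$. By \eqref{moderate},
\begin{equation}\label{shift}
\|v(\cdot-z)\|_W\le(1+|z|/\ell)^{A/2}\|v\|_W .
\end{equation}
The next lemma shows that $U$ almost commutes with a weight.

\begin{lemma}\label{commute}
Let $W$ be an $\ell$-weight, $\Omega\ge1/\ell$ and $\varepsilon:=\sigma^2\Omega/\ell\le1$. If $g\in\mathcal H_\sigma$ and $\hat g$ vanishes outside $\{|\xi|\le\Omega\}$, then $Wg\in\mathcal H_\sigma$ and
$$
\|W^{-1}U(Wg)-Ug\|_W\le C\varepsilon\|Ug\|_W,
$$
where $C$ depends only on $d$ and $A$.
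\end{lemma}

{\bf Proof.} The function $Wg$ is continuous and square integrable, and its Fourier transform has compact support. So it lies in $\mathcal H_\sigma$. Put $v=Ug$ and
$$
\Theta(a,b)=\chi(a)\chi(b)\Big[\exp\Big(\frac{\varepsilon\,a\cdot b}4+\frac{\sigma^2|a|^2}{8\ell^2}\Big)-1\Big].
$$
For $|\xi|\le1/\ell$ and $|\zeta|\le\Omega$ we have $\Theta(\ell\xi,\zeta/\Omega)=e^{\sigma^2(|\xi+\zeta|^2-|\zeta|^2)/8}-1$. Hence
$$
(U(Wg)-Wv)(x)=(2\pi)^{-2d}\iint\Theta(\ell\xi,\zeta/\Omega)\hat W(\xi)\hat v(\zeta)e^{i(\xi+\zeta)\cdot x}\,d\xi\,d\zeta .
$$
Since $\sigma^2/\ell^2\le\varepsilon\le1$, the function $\Theta$ and each of its derivatives are $O(\varepsilon)$, and they are supported in a fixed compact set. Thus $\Theta$ is the Fourier transform of a function $k$ on $\R^{2d}$ with $|k(p,q)|\le C\varepsilon(1+|p|+|q|)^{-2A-2d-1}$. By Fubini's theorem,
$$
(U(Wg)-Wv)(x)=\iint k(p,q)\,W(x-\ell p)\,v(x-q/\Omega)\,dp\,dq .
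$$
Divide by $W(x)$ and apply \eqref{moderate}, Minkowski's inequality and \eqref{shift}. As $\Omega\ell\ge1$, the norm in the statement is at most
$$
\|v\|_W\iint|k(p,q)|(1+|p|)^A(1+|q|)^{A/2}\,dp\,dq\le C\varepsilon\|v\|_W .
$$
\done

\begin{proposition}\label{minimal}
Let $C_1$ be large enough and let $W$ be an $\ell$-weight with $\ell\ge C_1\sigma\sqrt L$. For every sample $D$, and every $f_0\in\mathcal H_\sigma$ with $\hat f_0$ supported in $\{|\xi|\le2/\sigma\}$,
$$
\frac1m\sum_{i=1}^mW(x_i)\big[\phi(y_if_{D,\sigma,\lambda}(x_i))-\phi(y_if_0(x_i))\big]\le C\lambda\sigma^{-d}\|Uf_0\|_W^2+\frac Cm .
$$
\end{proposition}

{\bf Proof.} Write $f=f_{D,\sigma,\lambda}$ and $\Omega=4\sqrt L/\sigma$. Define $f_1$ by $\hat f_1=\hat f\,\mathbf 1_{\{|\xi|>\Omega\}}$. By \eqref{repr}, $|\hat f(\xi)|\le C\lambda^{-1}\sigma^de^{-\sigma^2|\xi|^2/4}$. Therefore
$$
\|f_1\|_\infty^2\le\|f_1\|_\sigma^2\le C\lambda^{-2}\sigma^d\int_{|\xi|>\Omega}e^{-\sigma^2|\xi|^2/4}d\xi\le C\lambda^{-2}e^{-2L}\le Cm^{-2}.
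$$
Put $g=f-f_1-f_0$, $v=Ug$ and $v_0=U(f_0+f_1)$. Lemma \ref{commute} applies with $\varepsilon\le4/C_1$. For $C_1$ large it gives $Wg\in\mathcal H_\sigma$ and $U(Wg)=W(v+v_1)$ with $\|v_1\|_W\le\frac12\|v\|_W$.

By \eqref{subgrad} and \eqref{repr}, the left side of the assertion is at most
$$
-\frac1m\sum_{i=1}^ma_iW(x_i)\big(g(x_i)+f_1(x_i)\big)\le-2\lambda\langle f,Wg\rangle_\sigma+\frac Cm .
$$
Since $Uf=v+v_0$,
$$
\int Uf\,U(Wg)=\int W(v+v_0)(v+v_1)\ge\tfrac12\|v\|_W^2-\tfrac32\|v\|_W\|v_0\|_W\ge-\tfrac98\|v_0\|_W^2 .
$$
Now \eqref{inner} and $W\le1$ give $-2\lambda\langle f,Wg\rangle_\sigma\le C\lambda\sigma^{-d}\|Uf_0\|_W^2+C\lambda\|f_1\|_\sigma^2$. The last term is at most $C/m$. \done

To pass from the sample to $\rho$, we truncate the loss.

\begin{lemma}\label{truncate}
There is a constant $T$ such that $\phi_T=\min\{\phi,T\}$ is Lipschitz, equals $\phi$ on $[-c_0,c_0]$, and has the following property. Let $v\in[-c_0,c_0]$ minimize $Q_\eta$, and put
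$$
e(u)=\eta\phi_T(u)+(1-\eta)\phi_T(-u)-Q_\eta(v).
$$
Then, for all $u\in\R$:
\begin{itemize}
\item[(a)] $e(u)\ge0$;
\item[(b)] $e(u)\ge c\min\{1,(u-v)^2\}$ if $|v|\le u_0/2$;
\item[(c)] $e(u)\ge cv^2$ if $uv\le0$.
\end{itemize}
\end{lemma}

{\bf Proof.} Take $T\ge\max_{[-c_0,c_0]}\phi$. The interval $\{\phi\le T\}$ is bounded on the left. If it is unbounded on the right, then $\phi$ is nonincreasing. In either case $\phi$ is Lipschitz on it, so $\phi_T$ is Lipschitz.

The function $Q_\eta$ is $\mu_1$-strongly convex on $[-u_0,u_0]$ and monotone on each side of $v$. Hence $Q_\eta(u)-Q_\eta(v)$ is at least $\frac{\mu_1}2\min\{|u-v|,u_0/2\}^2$ in case (b), and at least $\frac{\mu_1}2\min\{|v|,u_0\}^2$ in case (c). This proves (a)--(c) without truncation.

Suppose that $\phi$ attains its minimum at $u_1$, necessarily with $u_1>u_0$. Take also $T\ge\max_{[-u_1,u_1]}\phi$, and let $\bar u$ be the point of $[-u_1,u_1]$ nearest to $u$. Then $\phi_T(\pm u)\ge\phi(\pm\bar u)$, so $e(u)\ge Q_\eta(\bar u)-Q_\eta(v)$. The number $\bar u$ has the sign of $u$, and $|\bar u-v|\ge\min\{|u-v|,u_0/2\}$ in case (b). So (a)--(c) follow.

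Otherwise, all subgradients of $\phi$ on $[-c_0,c_0]$ lie between two negative constants. The optimality of $v$ then forces $\min\{\eta,1-\eta\}\ge c$. Take also $T\ge(\phi(0)+1)/c$. If $\phi(u)$ or $\phi(-u)$ exceeds $T$, then $e(u)\ge1$, because $Q_\eta(v)\le\phi(0)$. If neither does, the truncation has no effect. \done

{\bf Proof of Theorem \ref{oracle}.} Define $f_0$ by $\hat f_0(\xi)=\chi(\sigma\xi)\hat F(\xi)$. The inverse Fourier transform of $\chi$ is a Schwartz function with integral one and vanishing higher moments. So Taylor's formula gives $\|f_0-F\|_\infty\le C\sigma^r$. Moreover, $Uf_0=\int\Psi(q)F(\cdot-\sigma q)\,dq$, where $\Psi$ is the Schwartz function with $\hat\Psi(\xi)=\chi(\xi)e^{|\xi|^2/8}$. By \eqref{shift} and $\sigma\le\ell$, we get $\|Uf_0\|_W\le C\|F\|_W$.

Write $\E_D$ for the sample average. The variable $\zeta=W(x)[\phi(yf_0(x))-\phi(yF(x))]$ satisfies $|\zeta|\le C\sigma^r$. Where $|F|>u_0/2$, its conditional mean is at most $C\omega\sigma^r$. Where $|F|\le u_0/2$, its conditional mean is at most $C(f_0-F)^2\le C\sigma^{2r}$. This follows from \eqref{slope} if $|f_0-F|\le u_0/2$, and from boundedness otherwise. By Hoeffding's inequality, with confidence $1-\delta/2$,
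$$
\E_D\zeta\le C(\sigma^{2r}+\omega^2+\epsilon_m).
$$
For a function $f$ put $h_f(x,y)=W(x)[\phi_T(yf(x))-\phi(yF(x))]$. Since $\phi_T\le\phi$, Proposition \ref{minimal} gives, on the same event,
\begin{equation}\label{empirical}
\E_Dh_{f_{D,\sigma,\lambda}}\le C\big(\sigma^{2r}+\lambda\sigma^{-d}\|F\|_W^2+\omega^2+\epsilon_m\big).
\end{equation}

We have $|h_f|\le CW\min\{1,|f-F|\}$. So Lemma \ref{truncate}(a,b) gives $\E h_f\ge0$ and $\E h_f^2\le C(\E h_f+\omega^2)$. For $\sigma\le1$ and $0<\varepsilon<1/2$, the unit ball of $\mathcal H_\sigma$ has an $\varepsilon$-net in $C(X)$ whose cardinality has logarithm at most $C\sigma^{-d}\log^{d+1}(1/\varepsilon)$ (van der Vaart and van Zanten, 2009, Lemma 4.5). Hence the ball of radius $\sqrt{\phi(0)/\lambda}$, which contains $f_{D,\sigma,\lambda}$, has a $(1/m)$-net whose cardinality has logarithm at most $C\sigma^{-d}L^{d+1}$.

By Bernstein's inequality and a union bound, with confidence $1-\delta/2$ every $f$ in this net satisfies
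$$
\E h_f-\E_Dh_f\le C\sqrt{(\E h_f+\omega^2)\epsilon_m}+C\epsilon_m\le\tfrac12\E h_f+C(\omega^2+\epsilon_m).
$$
As $\phi_T$ is Lipschitz and $1/m\le\epsilon_m$, we obtain $\E h_f\le2\E_Dh_f+C(\omega^2+\epsilon_m)$ on the whole ball. Combine this with \eqref{empirical} and Lemma \ref{truncate}(c). \done

\section{Proofs}

Under Assumption \ref{smooth}, the formula for $Q_\eta'$ shows that $2\eta-1=\psi(F)$ where $|F|\le u_0$, and that $(2\eta-1)\sign(F)\ge\psi(u_0)$ elsewhere. Thus, almost everywhere,
\begin{equation}\label{margin}
c|F|\le(2\eta-1)\,\sign(F)\le C|F| .
\end{equation}
We write $r'=\min\{r,1\}$.

\subsection{The upper bound for small $\lambda$}

We need a weight that resembles $\min\{1,t/|F|\}$. Here $F$ is compactly supported, as in Section 5.

\begin{lemma}\label{weight}
Let $t>0$ and $0<\ell\le1$. Put $a=3$ if $r>2$, and $a=2r'$ if $r\le2$. There is an $\ell$-weight $W$ such that
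$$
W\ge\frac{ct}{t+|F|}\ \text{ on }X,\qquad\omega\le C(t+\ell^r),\qquad\|F\|_W^2\le C(t+\ell^a).
$$
\end{lemma}

{\bf Proof.} Put
$$
w(x)=\sup_{z\in X}\frac t{t+|F(z)|}\Big(1+\frac{|x-z|}\ell\Big)^{-A}.
$$
This function is integrable, takes values in $(0,1]$, and satisfies \eqref{moderate}. Let $P\ge0$ be a Schwartz function with integral one and with $\hat P$ supported in the unit ball. Then $W=\int P(q)w(\cdot-\ell q)\,dq$ is an $\ell$-weight and $cw\le W\le Cw$. The first assertion follows.

Define $J(x)=C\ell^{r'}$ if $r\le2$, and $J(x)=\ell|\nabla F(x)|+C\ell^2$ if $r>2$. With $C$ large enough,
$$
|F(x)-F(z)|\le J(x)(1+|x-z|/\ell)^2 .
$$
If $|F(z)|<|F(x)|/2$, it follows that $(1+|x-z|/\ell)^2\ge|F(x)|/(2J(x))$. Splitting the supremum accordingly gives, where $F\ne0$,
$$
w\le\frac{2t}{|F|}+\min\Big\{1,\frac{2J}{|F|}\Big\}^{A/2}.
$$
Since $J\le C\ell^{r'}$ and $r'A/2\ge r$, this proves the bound on $\omega$. Since $A\ge8$, it also gives
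$$
wF^2\le2t|F|+4J^2\min\{1,2J/|F|\}^2 .
$$
Integrating over the support of $F$ settles the case $r\le2$. For $r>2$, the last term is at most $C\ell^4+C\ell^4|\nabla F|^2/(\ell^2+F^2)$. Integration by parts gives
$$
\int\frac{\ell^4|\nabla F|^2}{\ell^2+F^2}=\ell^3\int\nabla F\cdot\nabla\arctan\frac F\ell=-\ell^3\int\Delta F\,\arctan\frac F\ell\le C\ell^3 .
$$
\done

{\bf Proof of Theorem \ref{upper}.} Put $\ell=C_1\sigma\sqrt L$ and $\Lambda=\lambda\sigma^{-d}$. If $\ell>1$, the assertion is trivial. Otherwise let
$$
t=\ell^r+(\Lambda\ell^a)^{1/2}+\epsilon_m^{1/2}
$$
and take $W$ from Lemma \ref{weight}. Where $|F|>t$ on $X$, we have $t|F|\le CWF^2$. By \eqref{excess}, \eqref{margin} and Theorem \ref{oracle}, with confidence $1-\delta$ the excess error is at most
$$
Ct+\frac Ct\int_{\{Ff_{D,\sigma,\lambda}\le0\}}WF^2d\rho_X\le Ct+\frac Ct\big(t^2+\Lambda(t+\ell^a)\big)\le C(t+\Lambda).
$$
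For $r>2$ this is the assertion. For $r\le2$ we have $a\ge r$, so $(\Lambda\ell^a)^{1/2}\le\Lambda+\ell^r$ and the assertion follows again. \done

\subsection{Examples for the lower bounds}

Any marginal, together with any $F$ satisfying $\|F\|_{C^r}\le c_0$ and $|F|\le u_0$, defines a distribution satisfying Assumption \ref{smooth} through $2\eta-1=\psi(F)$. All our examples have this form. We assume $m\ge m_0$ and write
$$
f=f_{D,\sigma,\lambda},\qquad\M=\M(\sigma,\lambda),\qquad s=\min\{\sigma,1\},\qquad V=\min\{1,(ms^d)^{-1/2}\}.
$$
Note that $V\ge m^{-1/2}$. The first coordinate of $x$ is denoted by $x^{(1)}$.

For an atom $z_j$ of the marginal, put $S_j=\frac1m\sum_{x_i=z_j}y_i$ and $\bar a_j=\frac1m\sum_{x_i=z_j}a_i$, with $a_i$ from \eqref{repr}. Monotonicity of $\partial\phi$ and differentiability at $0$ give
\begin{equation}\label{monotone}
\bar a_j\le\gamma S_j\ \text{ if }f(z_j)\ge0,\qquad\bar a_j\ge\gamma S_j\ \text{ if }f(z_j)\le0 .
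\end{equation}
We also have
\begin{equation}\label{linear}
|a_i-\gamma y_i|\le\mu_2|f(x_i)|\qquad\text{if }|f(x_i)|\le u_0 .
\end{equation}

We begin with the two terms that do not involve $\lambda$.

\begin{proposition}\label{variance}
For all $\sigma,\lambda>0$, we have $\M\ge cV$.
\end{proposition}

{\bf Proof.} Take $N$ points $z_j$ from a grid in $X$ with spacing $R\sigma$. Choose $R=R(d)$ so that the off-diagonal part $B$ of their Gram matrix has row sums at most $1/40$. Its operator norm is then at most $1/40$. For a small constant $c'$ and $m\ge m_0$, we can choose $N\ge1$ with $c\min\{m,s^{-d}\}\le N\le c'm$.

Let the marginal be uniform on these points, and let $F$ be a constant with $\psi(F)=b:=\sqrt{N/m}$. This is permitted if $c'$ is small. The Bayes label is $+1$ everywhere.

We have $2\lambda f(z_j)=\bar a_j+(B\bar a)_j$. By \eqref{monotone}, $\bar a_j$ lies between $\gamma S_j$ and $-(B\bar a)_j$. In the Euclidean norm this gives $|\bar a|\le\gamma|S|+|\bar a|/40$, and hence $|B\bar a|\le\gamma|S|/20$.

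Put $\tau=(mN)^{-1/2}$. If $S_j\le-\tau$ and $f(z_j)\ge0$, then $(B\bar a)_j\ge-\bar a_j\ge\gamma\tau$. There are at most $|S|^2/(400\tau^2)$ such indices. Each $S_j$ has mean $\tau$ and variance $\tau^2(1-1/m)$, so their expected number is at most $N/200$.

The Berry--Esseen error for $S_j$ is $O(\sqrt{N/m})$, and a standard normal variable is below $-2$ with probability more than $1/50$. So $\mathbf P[S_j\le-\tau]\ge1/100$ if $c'$ is small and $m_0$ is large. In expectation, at least $N/200$ points are therefore misclassified, and $\M\ge b/200$. \done

\begin{proposition}\label{bias}
For all $\sigma,\lambda>0$, we have $\M\ge cL^{-r-1}s^r$.
\end{proposition}

{\bf Proof.} Let $n=\lceil L\rceil+n_0$ with a large constant integer $n_0\ge15$. Put $h=s/n$ and $z_k=(kh,0,\dots,0)$ for $0\le k\le n$. Give $z_0$ mass $3/4$ and every other point mass $1/(4n)$. Let $F(x)=\kappa h^r\cos(\pi x^{(1)}/h)$ with a small constant $\kappa$, and put $b=\psi(\kappa h^r)\ge c(s/L)^r$. If $mb^2<32$, the assertion follows from Proposition \ref{variance}.

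Otherwise consider $Z=\frac1m\sum_iy_iG_\sigma(x_i,z_0)$. Its mean is at least $b/2$ and its variance is at most $1/m$. So $Z\ge b/4>1/m$ with probability at least $1/2$.

Suppose that all the $z_k$ are classified correctly. Then $(-1)^kf(z_k)\ge0$ for every $k$. Differentiating the reproducing property gives $\|\partial_1^nf\|_\infty\le\sigma^{-n}\sqrt{(2n)!/n!}\,\|f\|_\sigma$. Therefore
$$
q:=\max_k|f(z_k)|\le\sum_{k=0}^n(-1)^k\binom nkf(z_k)\le h^n\|\partial_1^nf\|_\infty\le\Big(\frac2n\Big)^{n/2}\|f\|_\sigma\le\frac{Ce^{-n}}\lambda .
$$
Thus $(1+\lambda)q\le Ce^{-n_0}/m$. For $n_0$ large, \eqref{repr} at $z_0$ and \eqref{linear} give
$$
\gamma Z\le(2\lambda+\mu_2)q<\gamma/m .
$$
Hence some point is misclassified whenever $Z>1/m$, and $\M\ge b/(8n)$. \done

For the terms involving $\lambda$, we first choose a function $g$ with wrong signs. We then choose the marginal so that a multiple of $g$ is the population solution. This only requires each coefficient of $g$ to have the sign of the residual at its center.

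\begin{lemma}\label{realize}
For each $K\ge1$ there is $c_*>0$, depending only on $K,d,r,c_0,\phi$, with the following property. Let $0<t\le1$ and $p>0$. Let $z_1,\dots,z_N\in X$ be distinct points with $z_j^{(1)}\le3/4$. Suppose that $g=\sum_{j=1}^Nw_jG_\sigma(z_j,\cdot)$ and $F_1$ satisfy:
\begin{itemize}
\item[(i)] $\|F_1\|_{C^r}\le K$ and $\|g\|_\infty\le K$;
\item[(ii)] $p/K\le\lambda w_j/(F_1(z_j)-g(z_j))\le Kp$ for every $j$;
\item[(iii)] at $N/K$ or more of the points, $F_1g<0$ and $\min\{|F_1|,|g|\}\ge t/K$.
\end{itemize}
If $Np\le c_*$ and $mpt^2\ge L/c_*$, then $\M\ge c_*Npt$.
\end{lemma}

{\bf Proof.} In this proof, constants may depend on $K$ but not on $c_*$. Put $z_0=(1,0,\dots,0)$. Fix a smooth function $\vartheta$ of $x^{(1)}$ with values in $[0,1]$, equal to $0$ for $x^{(1)}\le3/4$ and to $1$ for $x^{(1)}\ge1$. Let
$$
F=\kappa\big[(1-\vartheta)F_1+\vartheta\,g(z_0)\big],\qquad\tilde g=\kappa g,
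$$
where the constant $\kappa$ is so small that $\|F\|_{C^r}\le c_0$ and $\kappa K\le u_0/2$.

Put $q_j=Q'_{\eta(z_j)}(\tilde g(z_j))$. Then $q_0=0$, because $F(z_0)=\tilde g(z_0)$. For $j\ge1$, give $z_j$ the mass $p_j=-2\lambda\kappa w_j/q_j$. By \eqref{slope} and (ii), $cp\le p_j\le Cp$. For small $c_*$ these masses sum to at most $1/2$. Place the remaining mass $p_0$ at $z_0$. By construction,
\begin{equation}\label{population}
2\lambda\tilde g=-\sum_{j=0}^Np_jq_jG_\sigma(z_j,\cdot).
\end{equation}

Let $\hat p_j$ be the empirical mass of $z_j$. Put
$$
\ell_j(u)=\frac1m\sum_{x_i=z_j}\phi(y_iu),\qquad\xi_j=\ell_j'(\tilde g(z_j))-p_jq_j .
$$
Each $\xi_j$ is a centered average of bounded independent variables, with $\E\xi_j^2\le Cp_j/m$. The hypotheses give $mp\ge L/c_*$ and $N\le m$. By Bernstein's inequality with a union bound, and by Markov's inequality, for small $c_*$ the following hold together with probability at least $1/2$:
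$$
\hat p_j\ge\frac{p_j}2\ \text{ and }\ |\xi_j|\le\frac{\mu_1u_0p_j}8\ \text{ for all }j,\qquad\sum_{j=0}^N\frac{\xi_j^2}{p_j}\le\frac{CN}m .
$$
We work on this event.

Let $d_j=f(z_j)-\tilde g(z_j)$ and $H(u)=|u|\min\{|u|,u_0/2\}$. Subtract \eqref{population} from \eqref{repr} and take the inner product with $f-\tilde g$. This gives $\sum_j(\bar a_j+p_jq_j)d_j\ge0$. Since $-\bar a_j\in\partial\ell_j(f(z_j))$ and $|\tilde g|\le u_0/2$, local strong convexity gives
$$
\big(-\bar a_j-\ell_j'(\tilde g(z_j))\big)d_j\ge\mu_1\hat p_jH(d_j).
$$
Combining the two inequalities,
$$
\frac{\mu_1}2\sum_jp_jH(d_j)\le\sum_j|\xi_jd_j|\le\frac{\mu_1}4\sum_jp_jH(d_j)+\sum_j\frac{\xi_j^2}{\mu_1p_j}.
$$
The last step uses Young's inequality when $|d_j|\le u_0/2$, and the bound on $|\xi_j|$ otherwise. Thus $\sum_jp_jH(d_j)\le CN/m$.

A point from (iii) is classified correctly only if $|d_j|\ge\kappa t/K$. The number of such points is at most $CN/(mpt^2)$, which is at most $N/(2K)$ for small $c_*$. Each of the other points from (iii) contributes at least $cpt$ to \eqref{excess}. \done

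The next example has a constant regression function on the region where the errors occur.

\begin{proposition}\label{bulk}
Let $d\ge2$, $\sigma\le1/48$ and $\lambda\le\lambda_0$, with $\lambda_0$ small enough. Then
$$
\M\ge cL^{-1}\min\{1,\lambda\sigma^{-d}\}.
$$
The factor $L^{-1}$ can be omitted if $m\lambda\ge CL$.
\end{proposition}

{\bf Proof.} In the plane of the first two coordinates, take
$$
b_1=(\tfrac12,0),\qquad b_2=(-\tfrac12,0),\qquad b_3=(0,\tfrac14),\qquad b_4=(0,12),
$$
and let
$$
h=G_1(b_1,\cdot)+G_1(b_2,\cdot)-\tfrac1{100}G_1(b_3,\cdot)+e^{-144}G_1(b_4,\cdot).
$$
Then
\begin{gather*}
h(b_1)=h(b_2)<1+e^{-1}<1.37,\qquad h(b_3)>2e^{-5/16}-\tfrac1{100}>1.45,\\
h(b_4)=e^{-144}\big(2e^{-1/4}-\tfrac1{100}e^{95/16}+1\big)<-e^{-144}.
\end{gather*}
So the coefficient at each $b_k$ has the sign of $1.4-h(b_k)$, while $h(b_4)$ is negative.

Choose $n$ centers $v_i$ from a grid in $[1/4,1/2]^d$ with spacing $R\sigma$. At least $(4R\sigma)^{-d}$ are available. Put $g(x)=\sum_ih((x-v_i)/\sigma)$, and use the $N=4n$ points $v_i+\sigma b_k$. They lie in $X$ and have first coordinate at most $3/4$. If $R=R(d)$ is large, they are distinct, $\|g\|_\infty\le C$, and
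$$
|g(v_i+\sigma b_k)-h(b_k)|\le\tfrac12e^{-144}.
$$
Hence conditions (i)--(iii) of Lemma \ref{realize} hold with $F_1\equiv1.4$, $p=\lambda$, $t=1$ and some $K=K(d)$.

Let $\lambda_0\le c_*/4$, and take $n$ as large as possible subject to $4n\lambda\le c_*$. Then $Np\ge c\min\{1,\lambda\sigma^{-d}\}$. If $m\lambda\ge L/c_*$, the lemma gives the assertion without $L^{-1}$. Otherwise $\min\{1,\lambda\sigma^{-d}\}\le CLV^2\le CLV$, and Proposition \ref{variance} applies. \done

The following example has a linear regression function near the decision boundary. Its errors occur much closer to the boundary than the width $\sigma$ when $\lambda\sigma^{1-d}$ is small.

\begin{proposition}\label{boundary}
Let $d\ge1$, $\sigma\le1$ and $\lambda\le\lambda_0$, with $\lambda_0$ small enough. Then
$$
\M\ge cL^{-1/2}\sigma\min\{1,\lambda\sigma^{1-d}\}^{1/2}.
$$
\end{proposition}

{\bf Proof.} Let $0<t\le\sigma/4$, $u_\pm=\frac12\pm t$ and $\varrho=e^{-4t^2/\sigma^2}>3/4$. On the real line put $h=w_-G_\sigma(u_-,\cdot)+w_+G_\sigma(u_+,\cdot)$, where
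$$
w_-=\frac{t(1/8-\varrho/2)}{1-\varrho^2}<0,\qquad w_+=\frac{t(1/2-\varrho/8)}{1-\varrho^2}>0 .
$$
Then $h(u_-)=t/8$ and $h(u_+)=t/2$. Both $|w_-|$ and $w_+$ are comparable to $\sigma^2/t$, with absolute constants. Moreover,
$$
\|h\|_\infty^2\le\|h\|_\sigma^2=w_-h(u_-)+w_+h(u_+)\le C\sigma^2 .
$$

Write $x=(x^{(1)},x')$. Choose $n$ points $v_i$ from a grid in $[0,1]^{d-1}$ with spacing $R\sigma$. At least $(R\sigma)^{1-d}$ are available. Put $\Sigma(x')=\sum_iG_\sigma(v_i,x')$. If $R=R(d)$ is large, then $\Sigma\le C$ and $1\le\Sigma(v_i)\le5/4$. For $d=1$, take $n=1$ and $\Sigma=1$.

Let $g(x)=h(x^{(1)})\Sigma(x')$. It is a kernel expansion on the $N=2n$ points $(u_\pm,v_i)$, with coefficients $w_\pm$. Let $F_1$ be a fixed smooth compactly supported function equal to $x^{(1)}-\frac12$ on $X$. At the points $(u_-,v_i)$ we have $F_1=-t$ and $t/8\le g\le5t/32$. At the points $(u_+,v_i)$ we have $F_1=t$ and $t/2\le g\le5t/8$. So conditions (i)--(iii) of Lemma \ref{realize} hold with $p=\lambda\sigma^2/t^2$ and some $K=K(d,r)$.

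Let $\lambda_0\le c_*/32$. Take $n$ as large as possible subject to $32n\lambda\le c_*$, and put $t=\sigma(2n\lambda/c_*)^{1/2}$. Then
$$
t\le\sigma/4,\qquad Np=c_*,\qquad t\ge c\sigma\min\{1,\lambda\sigma^{1-d}\}^{1/2}.
$$
If $mpt^2=m\lambda\sigma^2\ge L/c_*$, the lemma gives $\M\ge c_*^2t$. Otherwise $\min\{1,\lambda\sigma^{3-d}\}\le CLV^2$, and Proposition \ref{variance} applies. \done

\subsection{Proofs of the remaining results}

{\bf Proof of Theorem \ref{sharp}.} The upper bound follows from Theorem \ref{upper} with $\delta=1/m$, since the excess error is at most one.

For $\sigma>1/48$, the lower bound follows from Proposition \ref{bias}. For $\sigma\le1/48$, Propositions \ref{variance}, \ref{bias} and \ref{bulk} cover the terms $(m\sigma^d)^{-1/2}$, $\sigma^r$ and $\lambda\sigma^{-d}$. Proposition \ref{boundary} covers $(\lambda\sigma^{3-d})^{1/2}$ when $\lambda\sigma^{1-d}\le1$, which always holds for $d=1$. If $\lambda\sigma^{1-d}>1$, then $d\ge2$ and $\lambda\sigma^{-d}>1$, so Proposition \ref{bulk} gives $\M\ge c/L$. \done

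{\bf Proof of Theorem \ref{large}.} \emph{Lower bound.} By Propositions \ref{variance} and \ref{bias}, it suffices to prove $\M\ge cs$. Let $t=\varepsilon s$ for a small constant $\varepsilon$. Give the points $z_\pm=(\frac12\pm t,0,\dots,0)$ the masses $3/4$ and $1/4$, respectively. Let $F=\kappa(x^{(1)}-\frac12)$ on $X$ with a small constant $\kappa$. Put $b=\psi(\kappa t)$ and $\varrho=G_\sigma(z_-,z_+)\ge e^{-4\varepsilon^2}$.

If $mb^2<576$, Proposition \ref{variance} applies. Otherwise, by Chebyshev's inequality, $S_+\ge2b/3$ and $|S_-|\le b/3$ with probability at least $1/2$. Suppose that on this event $f(z_-)<0\le f(z_+)$. Since $2\lambda f(z_\pm)=\bar a_\pm+\varrho\bar a_\mp$, we get from \eqref{monotone}
$$
\varrho\bar a_+<-\bar a_-\le\tfrac12\gamma S_+,\qquad0\le2\lambda f(z_+)\le(1-\varrho^2)\bar a_+\le(1-\varrho^2)\gamma S_+ .
$$
Recall that $\lambda\ge\lambda_0$ and $S_+\le1$. For small $\varepsilon$, the second chain gives $f(z_+)\le u_0$, and then \eqref{linear} gives $\bar a_+\ge0.9\gamma S_+$. Also $\varrho\ge0.9$. This contradicts the first chain. Hence $\M\ge b/8\ge cs$.

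\emph{Upper bound.} We may assume $\sigma\le1$ and $m\sigma^d\ge1$. Let $f_\lambda$ minimize $\int\phi(yg(x))\,d\rho+\lambda\|g\|_\sigma^2$ over $g\in\mathcal H_\sigma$. Comparing with $g=0$ and using $\phi(u)\ge\phi(0)-\gamma u$ shows that $f$ and $f_\lambda$ have norm at most $\gamma/\lambda$. This is less than $u_0$ for large $\lambda_1$. The optimality condition is therefore
$$
2\lambda f_\lambda=\int a(z)G_\sigma(z,\cdot)\,d\rho_X(z),\qquad|a-\gamma(2\eta-1)|\le\mu_2|f_\lambda|,
$$
where $a(z)=-Q'_{\eta(z)}(f_\lambda(z))$.

Put $q=\sup_X|f_\lambda|/(|F|+\sigma^{r'})$. H\"older continuity gives
$$
G_\sigma(z,x)(|F(z)|+\sigma^{r'})\le C(|F(x)|+\sigma^{r'}).
$$
So \eqref{margin} yields $2\lambda q\le C(1+q)$. For large $\lambda_1$ we conclude that $q\le C/\lambda$, and then that $a\,\sign(F)\ge c|F|$ almost everywhere on $\{|F|\ge\sigma^{r'}\}$.

Partition $X$ into $N\le C\sigma^{-d}$ equal cubes $I$ of diameter at most $\sigma$. Let $x\in I$ satisfy $|F(x)|\ge C_2(\sigma\sqrt L)^{r'}$, with $C_2$ a large constant. Within distance $\sigma\sqrt L$ of $x$, the function $F$ keeps its sign and has modulus at least $|F(x)|/2\ge\sigma^{r'}$. Beyond that distance $G_\sigma(\cdot,x)\le1/m$. Hence
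$$
2\lambda f_\lambda(x)\,\sign(F(x))\ge c|F(x)|\rho_X(I)-C/m .
$$
If $f(x)F(x)\le0$, it follows that $|F(x)|\rho_X(I)\le C\lambda\sup_I|f-f_\lambda|+C/m$.

A Gram matrix formed from one point in each cube has row sums at most $C$. So $\sum_I\sup_I|g|^2\le C\|g\|_\sigma^2$ for all $g\in\mathcal H_\sigma$. Summing over the cubes gives
$$
\mathcal R(\sign(f))-\mathcal R(f_c)\le C(\sigma\sqrt L)^{r'}+C\sqrt N\,\lambda\|f-f_\lambda\|_\sigma+CN/m .
$$
Finally, the objective in \eqref{svm} is $2\lambda$-strongly convex, so $2\lambda\|f-f_\lambda\|_\sigma$ is at most the norm of its gradient at $f_\lambda$. This gradient is the centered average of the bounded independent vectors $y_i\phi'(y_if_\lambda(x_i))G_\sigma(x_i,\cdot)$. Its expected norm is at most $C/\sqrt m$, which proves the bound. \done

{\bf Proof of Corollary \ref{map}.} Here $L=O(\log m)$. Apply Theorem \ref{sharp} for $\beta>0$ and Theorem \ref{large} for $\beta<0$. \done

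{\bf Proof of Corollary \ref{threshold}.} Let $\beta>0$. The exponents $r\alpha$ and $(1-d\alpha)/2$ are both at least $r/(2r+d)$ exactly when $\alpha=1/(2r+d)$. For this $\alpha$, the terms $\lambda\sigma^{-d}$ and $(\lambda\sigma^{3-d})^{1/2}$ are at most $m^{-r/(2r+d)}$ exactly when
$$
\beta\ge1-\frac r{2r+d}\qquad\text{and}\qquad\beta\ge1-\frac3{2r+d},
$$
respectively. Theorem \ref{sharp} gives the equivalence for $d\ge2$. For $r\ge3$ the second condition implies the first, so the lower bound for $d=1$ also suffices. The statements for $\beta\le0$ follow from Theorem \ref{large}, because $\inf_\sigma\Phi_\infty(\sigma)$ has order $m^{-r'/(2r'+d)}$, attained at $\sigma=m^{-1/(2r'+d)}$. \done

\section*{References}
\small
\begin{list}{}{\leftmargin2em\itemindent-2em\itemsep0pt}
\item Agmon, S. (1982). \emph{Lectures on Exponential Decay of Solutions of Second-Order Elliptic Equations}. Princeton University Press.
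\item Audibert, J.-Y., and Tsybakov, A. B. (2007). Fast learning rates for plug-in classifiers. \emph{Ann. Statist.}, 35, 608--633.
\item Bartlett, P. L., Jordan, M. I., and McAuliffe, J. D. (2006). Convexity, classification, and risk bounds. \emph{J. Amer. Statist. Assoc.}, 101, 138--156.
\item Cabannes, V., and Vigogna, S. (2023). A case of exponential convergence rates for SVM. \emph{AISTATS}. arXiv:2205.10055.
\item Devroye, L., Gy\"orfi, L., and Lugosi, G. (1996). \emph{A Probabilistic Theory of Pattern Recognition}. Springer.
\item Eberts, M., and Steinwart, I. (2013). Optimal regression rates for SVMs using Gaussian kernels. \emph{Electron. J. Stat.}, 7, 1--42.
\item Friedman, J. H. (1997). On bias, variance, 0/1-loss, and the curse-of-dimensionality. \emph{Data Min. Knowl. Discov.}, 1, 55--77.
\item Hamm, T., and Steinwart, I. (2021). Adaptive learning rates for support vector machines working on data with low intrinsic dimension. \emph{Ann. Statist.}, 49. arXiv:2003.06202.
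\item Karvonen, T., Kanagawa, M., and S\"arkk\"a, S. (2019). On the positivity and magnitudes of Bayesian quadrature weights. \emph{Stat. Comput.}, 29, 1317--1333.
\item Keerthi, S. S., and Lin, C.-J. (2003). Asymptotic behaviors of support vector machines with Gaussian kernel. \emph{Neural Comput.}, 15, 1667--1689.
\item Lin, S.-B., Zeng, J., and Chang, X. (2017). Learning rates for classification with Gaussian kernels. arXiv:1702.08701.
\item Nitsche, J. A., and Schatz, A. H. (1974). Interior estimates for Ritz--Galerkin methods. \emph{Math. Comp.}, 28, 937--958.
\item Smale, S., and Zhou, D.-X. (2003). Estimating the approximation error in learning theory. \emph{Anal. Appl.}, 1, 17--41.
\item Stein, E. M. (1970). \emph{Singular Integrals and Differentiability Properties of Functions}. Princeton University Press.
\item Steinwart, I., and Christmann, A. (2008). \emph{Support Vector Machines}. Springer.
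\item Steinwart, I., and Scovel, C. (2007). Fast rates for support vector machines using Gaussian kernels. \emph{Ann. Statist.}, 35, 575--607.
\item van der Vaart, A. W., and van Zanten, J. H. (2009). Adaptive Bayesian estimation using a Gaussian random field with inverse Gamma bandwidth. \emph{Ann. Statist.}, 37, 2655--2675.
\item Wendland, H. (2005). \emph{Scattered Data Approximation}. Cambridge University Press.
\item Xiang, D.-H. (2011). Logistic classification with varying Gaussians. \emph{Comput. Math. Appl.}, 61, 397--407.
\item Xiang, D.-H., and Zhou, D.-X. (2009). Classification with Gaussians and convex loss. \emph{J. Mach. Learn. Res.}, 10, 1447--1468.
\item Yang, Y. (1999). Minimax nonparametric classification, Part I: Rates of convergence. \emph{IEEE Trans. Inform. Theory}, 45, 2271--2284.
\item Zhang, T. (2004). Statistical behavior and consistency of classification methods based on convex risk minimization. \emph{Ann. Statist.}, 32, 56--85.
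\end{list}

\end{document}
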